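# A Polynomial-time Global Search for Nearly Consistent Multilinear Least-squares Problems with Gaussian or Randomly Perturbed Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multilinear least-squares (MLLS) problem with $L$ factors, $N$ unknowns and $m$ equations, when the right-hand side lies in or near the range of the multilinear operator. We present a global search algorithm that needs no information about signs and runs in time polynomial in all dimensions, including $L$. For independent Gaussian matrices, it recovers a fixed solution with high probability from $m\ge CN$ equations, where $C$ does not depend on $L$. In this case it tolerates a small constant fraction of arbitrary outliers, and both the number of equations and the error under relative noise have the optimal order. For arbitrary matrices of norm at most $\sqrt m$, subject to a known Gaussian perturbation of size $\sigma\le 1/2$, it needs $\sigma^{-C}LN$ equations. With additional logarithmic factors in $m$, a single draw of the matrices works for all zero-residual problems at once. We also show that the Gaussian zero-residual problem has $2^{cN}$ non-global local minimizers with high probability, if its blocks are large and of equal size, $m\ge N$ and $L\ge C\log^3m$.

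**Keywords:** Global optimization; Multilinear least-squares; Random matrices; Local minimizers

## 1 Introduction

Let $b\in\mathbb R^m$ and $A_i\in\mathbb R^{m\times n_i}$, $i=1,\dots,L$, be given, and let $\circ$ denote the component-wise product. The multilinear least-squares (MLLS) problem is

$$\min_{x\in\mathbb R^N}\|b-F(x)\|^2,\qquad F(x)=(A_1x_1)\circ\dots\circ(A_Lx_L),\tag{1}$$

where $x_i\in\mathbb R^{n_i}$ and $N=n_1+\dots+n_L$.

Andersson, Burdakov, Knutsson and Zikrin [3] studied (1) in connection with the design of filter networks. Building on [14], they organized a global search around the $2^{m(L-1)}$ sign combinations of the vectors $A_ix_i$. They characterized the optimal signs for one equation when the others are held fixed. Their search works well in experiments, but is not guaranteed to reach a global minimizer.

Such a guarantee requires an assumption on the matrices, even for zero residual. Indeed, the bilinear system $u_0v_0=u_lv_l=1$, $(u_0+u_l)(v_0-v_l)=0$, $(\sum_l w_lu_l)v_0=0$ forces $u_l=\pm u_0$, and so encodes the NP-complete partition problem.

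For random matrices, the case $L=2$ is well understood. Convex methods were given in [2] and, for known signs, in [1]. The method of [5] needs $O(N)$ Gaussian equations and tolerates outliers. For larger $L$, the Gaussian problem is a multi-index model. The algorithm of Chen and Meka [6] reaches accuracy $\delta$ from $C(L)N(\log N)^{O(L)}\log^2(1/\delta)$ equations, with a non-explicit constant $C(L)$. For fixed $L$ and fixed accuracy, $O(N)$ equations suffice to estimate the underlying subspace [7]. These results do not give polynomial bounds when $L$ grows.

Our aim is a global search with guarantees for every $L$. We prove that the following statements hold with high probability.

- For Gaussian matrices and a fixed solution, $CN$ equations suffice, with an absolute constant $C$. This order is optimal. A small constant fraction of the equations may be arbitrarily wrong, and relative noise in the others causes an error of optimal order (Theorem 1).
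- Take arbitrary matrices of norm at most $\sqrt m$, possibly equal to each other, and add known Gaussian perturbations of size $\sigma\le1/2$. Then $\sigma^{-C}LN$ equations suffice for a fixed solution of the perturbed system (Theorem 1).
- With $CN\log N$ and $\sigma^{-C}LN\log^2N$ equations, respectively, every zero-residual problem is solved in polynomial time, even if $b$ is chosen after the matrices (Theorem 2).
- The Gaussian zero-residual problem has $2^{cN}$ non-global local minimizers if the $n_i$ are large and equal, $m\ge N$ and $L\ge C\log^3m$ (Theorem 3).

Several of our tools are known. Logarithms were used for this problem in [3, 14]. Spectral estimates based on Gaussian integration by parts and on transformed data appear in [12, 13]. Restricting attention to a slab around the current hyperplane is used in learning halfspaces [4]. Reusing data by limiting the number of possible iterates is familiar from [8]. The main new ingredient is a bound on the joint errors of all $L$ block updates, which allows the total error to be halved with only $O(N)$ equations.

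The paper is organized as follows. Section 2 describes the random models and transforms the residual. Section 3 analyzes the update of one block. Section 4 presents the algorithm and its guarantees. Section 5 counts local minimizers, and Section 6 contains conclusions.

## 2 Problem reformulation

We assume that $n_i\ge2$, since a factor with $n_i=1$ can be divided out. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We write $\langle y_k\rangle=m^{-1}\sum_{k=1}^my_k$ and $j=\sqrt{-1}$. The letter $Z$ denotes a standard normal variable. Standard bounds on nets and tail probabilities can be found in [16].

Let $G_1,\dots,G_L$ have independent standard normal entries. We consider two models.

- **Model G.** Here $A_i=G_i$, and we put $R=2$.
- **Model P.** Here $A_i=\bar A_i+\sigma G_i$, where $0<\sigma\le1/2$ and the $\bar A_i$ are arbitrary known matrices with $\|\bar A_i\|\le\sqrt m$. We put $R=1/\sigma$.

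In Model P we divide the matrices by $\sigma$. In both models, the $k$th row of $A_i$ then has the form

$$a_{ik}=\bar a_{ik}+g_{ik},\qquad \langle|\bar a_{ik}^Tv|^2\rangle\le R^2\ \text{ for all unit vectors } v.\tag{2}$$

For a sufficiently large absolute constant $C_0$, set

$$\varepsilon=R^{-C_0},\qquad \Gamma=\begin{cases}\varepsilon^{-17}&\text{in Model G},\\ L\varepsilon^{-17}&\text{in Model P},\end{cases}\qquad \theta=\frac1{\Gamma\log\Gamma}.$$

In Model G these are absolute constants. Until the end of the proof of Theorem 1, $C$ and $c$ do not depend on $C_0$. Thus $CR^3\varepsilon$ is as small as we wish.

Let $\mathbb S$ be the set of all $x$ whose blocks are unit vectors. Every value of $F$ has the form $\lambda F(x)$ with $x\in\mathbb S$. We use the distances

$$d(z,z')=\min\{\|z-z'\|,\|z+z'\|\},\qquad D(x,x')=\sum_{i=1}^Ld(x_i,x_i').$$

We call $b$ *$\nu$-consistent* with $x^*\in\mathbb S$ if there is $\lambda\ne0$ such that

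$$e^{-\nu}|\lambda F_k(x^*)|\le|b_k|\le e^{\nu}|\lambda F_k(x^*)|$$

for all but at most $\theta m$ indices $k$. The remaining components, and all signs of $b$, are arbitrary.

For $s>0$, put

$$[t]=|t|^{js},\qquad [0]=0,\qquad \psi=\frac{s^2}{1+s}.$$

Note that $\frac12\min\{s,s^2\}\le\psi\le\min\{s,s^2\}$ and $s\le\psi+\min\{1,\sqrt\psi\}$. In place of the residual $b_k-F_k(x)$, we use

$$W_k=\left[\frac{b_k}{F_k(x)}\right],\qquad\text{whose noise-free version is}\qquad W_k^*=\prod_{i=1}^L\left[\frac{a_{ik}^Tx_i^*}{a_{ik}^Tx_i}\right].$$

These numbers have modulus at most one for every $L$. For fixed $x$, the factors of $W_k^*$ are independent.

The algorithm maintains a bound $\Phi$ for $D(x,x^*)$ and chooses $s$ by the rule

$$\psi\Phi=\varepsilon^4\ \text{ in Model G},\qquad s\Phi=\varepsilon^4\ \text{ in Model P}.\tag{3}$$

In both models, $\psi\Phi\le\varepsilon^4$. If $\Phi>\varepsilon^2$, then $s\le2\varepsilon$, and we put $\rho_0=\varepsilon^2$. Otherwise we put $\rho_0=2\Phi$. In either case,

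$$\rho_0\le2\Phi,\qquad(1+s)\rho_0\le\varepsilon.\tag{4}$$

Finally, let $0<\rho\le1$. For a unit vector $z\in\mathbb R^n$, obtain $Q_\rho(z)$ by rounding each coordinate to the nearest multiple of $\rho/(10\sqrt n)$ and normalizing. Then $\|Q_\rho(z)-z\|\le\rho/10$. A comparison of the volumes of a ball and a grid cell gives, for any unit vector $z^*$,

$$\#\{z\in\operatorname{range}Q_\rho:\ d(z,z^*)\le r\}\le\big(C(1+r/\rho)\big)^n.\tag{5}$$

## 3 Theoretical background for global search

The variable $(\mu+Z)/(1+|\mu|)$ has modulus at most $1+|Z|$, and its density on $[-1/4,1/4]$ is bounded uniformly in $\mu$. The logarithm of its modulus therefore has a bounded second moment. It follows that

$$\operatorname{Var}\,[\mu+Z]\le Cs^2,\qquad |E[\mu+Z]-1|\le s(C+|\mu|).\tag{6}$$

Our first lemma measures how much one inexact block disturbs the others.

**Lemma 1** *Let $s>0$, let $z,z'$ be unit vectors, and put $\delta=d(z,z')$. Let $a=\bar a+g$ with $g$ standard normal, and put $U=[a^Tz'/a^Tz]$. There is a unit vector $h$, depending only on $z$ and $z'$, such that*

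$$E|U-1|^2\le C\psi\delta(1+|\bar a^Th|),\qquad |EU-1|\le Cs\delta(1+|\bar a^Th|).$$

*If $\bar a=0$, then $|EU-1|\le C\psi\delta$.*

**Proof.** We may assume that $\|z-z'\|=\delta>0$. Write $z'=\alpha h_0+\beta h$ and $z=\alpha h_0-\beta h$, where $h_0,h$ are orthonormal, $\beta=\delta/2$ and $\alpha\ge1/\sqrt2$. The variables $u=a^Th_0$ and $V=(\beta/\alpha)a^Th$ are independent, and $E|V|\le\delta(1+|\bar a^Th|)$. We have

$$U=e^{js\ell(u/V)},\qquad \ell(t)=\log\left|\frac{t+1}{t-1}\right|.$$

The function $\ell$ is odd and square integrable, and $|\ell(t)|\le3/|t|$ for $|t|\ge2$. The density $p$ of $u$ is at most one, so

$$2(1-\operatorname{Re}EU)=E|U-1|^2\le E|V|\int\min\{4,s^2\ell(t)^2\}\,dt\le C\psi E|V|.$$

Since $\ell$ is odd,

$$|\operatorname{Im}EU|\le s\,E\int_0^\infty|\ell(t/V)|\,|p(t)-p(-t)|\,dt.$$

This vanishes if $\bar a=0$. In general, the range $t\le2|V|$ contributes at most $C|V|$ to the integral. The remaining range contributes at most $3|V|\int_0^\infty t^{-1}|p(t)-p(-t)|\,dt\le C|V|$, because $p$ is a probability density with $|p'|\le1$. Since $\psi\le s$, all the claims follow. $\square$

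Suppose that $D(x,x^*)\le2\Phi$. Let $\kappa_{ik}$ be the expectation of $W_k^*$ with its $i$th factor omitted. For numbers in the unit disc, $|\prod_l y_l-1|\le\sum_l|y_l-1|$. Hence Lemma 1, (2) and (3) give

$$\langle|EW_k^*-1|\rangle\le\varepsilon,\qquad\langle|\kappa_{ik}-1|\rangle\le\varepsilon.\tag{7}$$

**Lemma 2** *If $0<|\eta|\le1$ and $\mu\in\mathbb R$, then*

$$\big|E\big([1+\eta(\mu+Z)]\,Z\big)-js\eta\big|\le Cs(1+s)\eta^2(1+\mu^2).$$

**Proof.** By (6) and $EZ=0$, the left-hand side is at most $Cs$. This suffices if $|\eta\mu|\ge1/4$.

Otherwise, put $\xi=\eta(\mu+Z)$, so that $E(\xi Z)=\eta$. We have

$$\begin{aligned}|[1+\xi]-1-js\xi|&\le s\big|\log|1+\xi|-\xi\big|+s^2\xi^2/2\\&\le Cs(1+s)\xi^2+s\big|\log|1+\xi|\big|\,\mathbf 1_{\{|1+\xi|<1/2\}}.\end{aligned}$$

Multiply by $|Z|$ and take expectations. The first term has the required bound. On the event in the second term, $|Z|\ge1/(4|\eta|)$. There, $|Z|$ times the density of $\xi$ is at most $|Z|e^{-Z^2/2}/|\eta|\le C\eta^2$. The logarithm is integrable, so this term contributes at most $Cs\eta^2$. $\square$

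We now define two ways of estimating block $i$ from the numbers $W_k$ computed at $x$.

The *spectral step* forms the matrix

$$M=\big\langle W_k\,[a_{ik}^Tx_i]\,(a_{ik}g_{ik}^T-I)\big\rangle$$

and returns $Q_{\varepsilon^2}(z)$, where $z$ maximizes $\|Mz\|$ over real unit vectors.

The *local step* starts from a unit vector $z$ and a radius $\rho\le\rho_0$. It uses the width $w$ and the function $\varphi$ given by

$$\begin{aligned}&w=(1+s)\rho/\varepsilon,&&\varphi(u)=\operatorname{sign}(u)\mathbf 1_{\{w\le|u|\le2w\}}&&\text{in Model G},\\&w=1,&&\varphi(u)=\operatorname{sign}(u)\mathbf 1_{\{|u|\ge1\}}&&\text{in Model P}.\end{aligned}$$

With $u_k=a_{ik}^Tz$, it computes

$$\zeta=\langle W_k\rangle,\qquad q=\big\langle W_k\,[a_{ik}^Tx_i/u_k]\,\varphi(u_k)\,(I-zz^T)g_{ik}\big\rangle.$$

Let $e$ be the unit vector along $\operatorname{Im}(\bar\zeta q)$, or zero if that vector vanishes. The step returns

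$$z^+=Q_\rho\left(\frac{z+\rho e/4}{\|z+\rho e/4\|}\right).$$

Put $\pi_k=E(\varphi(u_k)/u_k)$. In both models,

$$(1+s)\rho\le\varepsilon w,\qquad E\varphi(u_k)^2\le w\le1,\qquad 0\le\pi_k\le1,\qquad\langle\pi_k\rangle\ge c/R.\tag{8}$$

These follow directly from (4), except for the last inequality in Model P. There, (2) gives $|\bar a_{ik}^Tz|\le2R$ for at least three quarters of the rows. For each such row, $1\le|u_k|\le2R+3$ with probability at least $0.3$.

Let $M^*$ and $q^*$ be the expectations of $M$ and $q$ with $W_k$ replaced by $W_k^*$. In these expectations, $x$, $z$ and $\rho$ are treated as fixed.

**Lemma 3** *Suppose that $D(x,x^*)\le2\Phi$ and $|\zeta-1|\le3\varepsilon$.*

*(i) If $\Phi>\varepsilon^2$ and $\|M-M^*\|\le\varepsilon^3s$, the spectral step returns a point within $d$-distance $\varepsilon^2$ of $x_i^*$.*

*(ii) If $d(z,x_i^*)\le\rho$ and $\|q-q^*\|\le\varepsilon^3s\rho$, then $d(z^+,x_i^*)\le0.9\rho$.*

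*Moreover, every local step satisfies $\|z^+-z\|\le0.35\rho$.*

**Proof.** For (i), put $u_k^*=a_{ik}^Tx_i^*$. If $v\perp x_i^*$, then $E(a_{ik}g_{ik}^Tv\mid u_k^*)=v$, and hence $M^*v=0$. Thus $M^*=y\,x_i^{*T}$ for some complex vector $y$. The Lipschitz function $u\mapsto u[u]$ has derivative $(1+js)[u]$. Gaussian integration by parts therefore gives

$$x_i^{*T}y=js\,\langle\kappa_{ik}E[u_k^*]\rangle.$$

By (6), (7) and $s\le2\varepsilon$, we obtain $\|y\|\ge s/2$.

The maximizer $z$ is a leading right singular vector of the real matrix formed by stacking $\operatorname{Re}M$ and $\operatorname{Im}M$. By the singular vector equation, its component orthogonal to $x_i^*$ has norm at most

$$\frac{\|M-M^*\|}{\|y\|-\|M-M^*\|}\le4\varepsilon^3.$$

After rounding, the distance is at most $6\varepsilon^3+\varepsilon^2/10\le\varepsilon^2$.

In a local step, $e\perp z$. The normalization is therefore the projection onto the unit ball, and it does not increase distances to unit vectors. This proves the last claim. It also proves (ii) when $\delta=d(z,x_i^*)\le\rho/2$.

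Now let $\rho/2\le\delta\le\rho$. Choose the sign of $x_i^*$ so that $\|z-x_i^*\|=\delta$. Write $x_i^*=\alpha z+\beta h$, where $h\perp z$ is a unit vector and $0.99\delta\le\beta\le\delta$. Then

$$\frac{a_{ik}^Tx_i^*}{u_k}=\alpha\big(1+\eta(\bar a_{ik}^Th+Z)\big),\qquad\eta=\frac{\beta}{\alpha u_k},$$

where $Z=g_{ik}^Th$ is independent of $u_k$. The components of $g_{ik}$ orthogonal to $z$ and $h$ do not contribute to $q^*$.

On the support of $\varphi$, we have $|\eta|\le2\beta/w\le1$. Apply Lemma 2 conditionally on $u_k$. Using (2), (7), (8) and $[\alpha]=1+O(\varepsilon)$, we get

$$q^*=js\frac\beta\alpha\big(\langle\pi_k\rangle+O(R^2\varepsilon)\big)h.$$

The assumptions on $q$ and $\zeta$ then give

$$\operatorname{Im}(\bar\zeta q)=s\frac\beta\alpha\big(\langle\pi_k\rangle h+O(R^2\varepsilon)\big).$$

Since $\langle\pi_k\rangle\ge c/R$, it follows that $e^Th\ge0.9$. Consequently,

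$$\|z+\rho e/4-x_i^*\|^2\le\delta^2+\rho^2/16-0.44\rho\delta\le(0.8\rho)^2.$$

Rounding adds at most $0.1\rho$. $\square$

## 4 Global search algorithm

Procedure HALVE estimates all blocks from the same numbers $W_k$. It refines block $i$ down to the radius

$$\tau_i=\min\{1,\ \Phi n_i/(10N)\}.$$

```
Procedure HALVE(x, Φ)
   x_i ← Q_{τ_i}(x_i) for i = 1, ..., L
   compute s, ρ_0 and W_1, ..., W_m
   for i = 1, ..., L do
      if Φ > ε² then z_i ← spectral step else z_i ← x_i
      ρ ← ρ_0
      while ρ > τ_i do
         z_i ← local step from (z_i, ρ)
         ρ ← 0.9ρ
   return (z_1, ..., z_L)

Algorithm 1. (Global search)
   choose any x in 𝕊;  Φ ← 2L
   repeat T times
      x' ← HALVE(x, Φ)
      if D(x', x) > 3Φ/2 then return x
      x ← x';  Φ ← Φ/2
   return x
```

We count arithmetic operations, roundings and elementary functions on real numbers. A call to HALVE makes $O(\log N)$ local steps per block, at a total cost of $O(mN\log N)$. The first $O(\log(RL))$ calls also need $O(mN^2)$ operations and $L$ leading singular vectors. By the proof of Lemma 3, accuracy $\varepsilon^2/2$ suffices for these vectors. The running time is thus polynomial.

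With $m=O(N)$, some steps may violate the assumptions of Lemma 3. The next lemma shows that their total effect is small.

**Lemma 4** *Fix $x^*\in\mathbb S$ and $\Phi>0$, and let $m\ge\Gamma N$. With probability at least $1-e^{-m/\Gamma}$,*

$$D(\mathrm{HALVE}(x,\Phi),x^*)\le\Phi/2$$

*holds simultaneously for all $x\in\mathbb S$ with $D(x,x^*)\le\Phi$, all $\nu\ge0$ with $\nu+\nu^2\le\theta^2\Phi$, and all $b$ that are $\nu$-consistent with $x^*$.*

**Proof.** Scaling $b$ multiplies all $W_k$ by one number of modulus one, which changes neither step. We may therefore take $\lambda=1$. Since $s\le\Phi^{-1}+\Phi^{-1/2}$,

$$\langle|W_k-W_k^*|\rangle\le2\theta+s\nu\le4\theta.\tag{9}$$

*Counting the inputs.* From now on, $x$ denotes the rounded input, so that $D(x,x^*)\le2\Phi$. The integers $r_i=\lceil d(x_i,x_i^*)/\tau_i\rceil$ satisfy $\sum_in_ir_i\le23N$. There are at most $e^{CN}$ such tuples. By (5), each tuple corresponds to at most $\prod_i(C(1+r_i))^{n_i}\le e^{CN}$ points. Hence $x$ lies in a deterministic set of size $e^{CN}$.

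By Hoeffding's inequality, $|\langle W_k^*-EW_k^*\rangle|\le\varepsilon$ for all points of this set, except with probability $4e^{CN-\varepsilon^2m/4}$. On this event, (7) and (9) give $|\zeta-1|\le3\varepsilon$.

*Describing a failure.* Say that a step fails if the bound on $M-M^*$ or $q-q^*$ in Lemma 3 is violated. For a block with a failed step, consider the first such step. If it is local, let $\rho_i$, $w_i$ and $z_i$ be its radius, width and starting point. Lemma 3 gives $d(z_i,x_i^*)\le\rho_i$. If it is spectral, put $\rho_i=w_i=1$.

The final error of such a block is at most $5\rho_i$. This is trivial for a spectral failure. For a local failure, the failed step and all later steps move the point by at most $3.5\rho_i$. A block with no failure has final error at most $\tau_i$, and $\sum_i\tau_i\le\Phi/10$.

Suppose that the total final error exceeds $\Phi/2$. Then there is a set $J$ of failed blocks with $\sum_{i\in J}\rho_i\ge\Phi/20$. Choose $J$ minimal under inclusion. By (4), the radii of its local members sum to at most $3\Phi$. It has at most $1+\Phi/20$ spectral members.

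For a local member, use a fixed $1/4$-net of the complex unit vectors orthogonal to $z_i$. For a spectral member, use such a net of all complex unit vectors. For net vectors $v,v'$, define

$$H_{ik}=\begin{cases}[a_{ik}^Tx_i/a_{ik}^Tz_i]\,\varphi(a_{ik}^Tz_i)\,v^Tg_{ik}&\text{(local)},\\[2pt] [a_{ik}^Tx_i]\,\big((v'^Ta_{ik})(v^Tg_{ik})-v'^Tv\big)&\text{(spectral)}.\end{cases}$$

Because the step fails, the net vectors can be chosen so that

$$\operatorname{Re}\langle W_kH_{ik}-E(W_k^*H_{ik})\rangle>\varepsilon^3s\rho_i/2.$$

Put

$$\omega_i=\frac{s\rho_i}{w_i}\le1,\qquad S_k=\sum_{i\in J}\omega_iH_{ik},\qquad\gamma=\sum_{i\in J}\omega_i^2w_i.$$

Summing the preceding inequalities with weights $\omega_i$, we obtain

$$\operatorname{Re}\langle W_kS_k-E(W_k^*S_k)\rangle>\varepsilon^3\gamma/2.\tag{10}$$

In Model G, $\gamma\ge\varepsilon\psi\sum_J\rho_i\ge\varepsilon^5/20$. In Model P, $\gamma=s^2\sum_J\rho_i^2\ge\varepsilon^8/(400L)$. In both models,

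$$B:=\varepsilon^7\gamma m\ge\frac m{\varepsilon\Gamma}.\tag{11}$$

*Counting the failures.* A configuration consists of $x$, the set $J$, and the types, radii, starting points and net vectors of its members. There are at most $e^{CN}$ configurations, for the following reasons.

- The set $J$ and the types have at most $3^L$ choices.
- Number the radii used for block $i$ from the smallest upwards. The index of $\rho_i$ is at most $1+10\log(\rho_i/\tau_i)\le100N\rho_i/\Phi$. These indices sum to at most $300N$, which leaves $e^{CN}$ choices.
- The point $z_i$ equals $x_i$ or lies in the range of $Q_{\rho_i}$ or $Q_{\rho_i/0.9}$. By (5), it has at most $C^{n_i}$ choices. The net vectors also have at most $C^{n_i}$ choices.

*Moments for a fixed configuration.* The variables $H_{ik}$ are now independent. For $|t|\le c$,

$$E\cosh(t|H_{ik}|)\le e^{Ct^2V_{ik}},\qquad V_{ik}=\begin{cases}w_i&\text{(local)},\\1+|v'^T\bar a_{ik}|^2&\text{(spectral)}.\end{cases}\tag{12}$$

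In the local case, this follows from (8) and the independence of $v^Tg_{ik}$ and $a_{ik}^Tz_i$. In the spectral case, $|H_{ik}|$ is at most the sum of the sub-Gaussian variable $|v'^T\bar a_{ik}||v^Tg_{ik}|$ and the sub-exponential variable $|v'^Tg_{ik}||v^Tg_{ik}|+1$. By (2), $\langle V_{ik}\rangle\le2R^2w_i$.

In each formula for $H_{ik}$, the expression after the square bracket has mean zero. We may thus subtract a constant from the bracket without changing $EH_{ik}$. The Cauchy–Schwarz inequality, together with Lemma 1 or (6), gives

$$\langle|EH_{ik}|^2\rangle\le CR^2w_i\chi_i,\qquad\chi_i=\begin{cases}\psi\,d(x_i,z_i)&\text{(local)},\\s^2&\text{(spectral)}.\end{cases}$$

The local $\chi_i$ sum to at most $5\psi\Phi$. Spectral members occur only when $s\le2\varepsilon$, and then their $\chi_i$ sum to at most $s^2+\psi\Phi/10$. Hence $\sum_J\chi_i\le1$. The Minkowski and Cauchy–Schwarz inequalities now give $\langle|ES_k|^2\rangle\le CR^2\gamma$.

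For any real variable $U$, symmetrization gives

$$Ee^{t(U-EU)}\le E\cosh(2tU).\tag{13}$$

Apply (12) and (13) to the real and imaginary parts of the independent summands of $S_k$. Since $2\cosh|y|\le\cosh(2\operatorname{Re}y)+\cosh(2\operatorname{Im}y)$, we obtain, for $|t|\le c$,

$$E\cosh(t|S_k|)\le e^{Ct^2V_k},\qquad V_k=|ES_k|^2+\sum_{i\in J}\omega_i^2V_{ik},\qquad\langle V_k\rangle\le CR^2\gamma.\tag{14}$$

*Probability of (10).* Take $t=\varepsilon^4$ and define

$$X=t\operatorname{Re}\sum_k\big(W_k^*S_k-E(W_k^*S_k)\big),\qquad Y=\sum_k\log\big(1+e^{t|S_k|}/\Gamma\big).$$

Neither variable depends on $b$. The rows are independent and $|W_k^*|=1$, so (11), (13) and (14) imply

$$\log Ee^X\le CR^2\varepsilon B\le B/16,\qquad\log Ee^Y\le2m/\Gamma+CR^2\varepsilon B\le B/16.$$

Thus $X\le B/8$ and $Y\le B/8$, except with probability $2e^{-B/16}$.

For $p\in[0,1]$ and $y\ge0$, we have $py\le\log(1+e^y/\Gamma)+p\log\Gamma$. Use this with $p=|W_k-W_k^*|/2$ and $y=t|S_k|$. By (9), every permitted $b$ satisfies

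$$t\operatorname{Re}\sum_k\big(W_kS_k-E(W_k^*S_k)\big)\le X+2Y+4m/\Gamma<B/2.$$

This contradicts (10). Summing over all configurations, we bound the total exceptional probability by

$$e^{CN}\big(2e^{-m/(16\varepsilon\Gamma)}+4e^{-\varepsilon^2m/4}\big)\le e^{-m/\Gamma},$$

because $m/\Gamma\ge N$ and $\varepsilon$ is small. $\square$

**Theorem 1** *In Model G or Model P, fix $x^*\in\mathbb S$ and let $m\ge\Gamma N$. With probability at least $1-Te^{-m/\Gamma}$, the following holds for every $\nu\ge0$ and every $b$ that is $\nu$-consistent with $x^*$. Algorithm 1, which is not given $\nu$, returns $x$ with*

$$D(x,x^*)\le8L\,2^{-T}+4\theta^{-2}(\nu+\nu^2).$$

**Proof.** Apply Lemma 4 to $\Phi_t=2L\,2^{-t}$ for $0\le t<T$. Let $t_*$ be the first index for which $t_*=T$ or $\theta^2\Phi_{t_*}<\nu+\nu^2$. The initial error is at most $\Phi_0$. By induction, the first $t_*$ calls pass the stopping test and leave an error of at most $\Phi_{t_*}$. Later accepted calls move the point by at most $3\Phi_{t_*}$ in total. The final error is therefore at most $4\Phi_{t_*}$. $\square$

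If $b=\lambda F(x^*)$, a one-dimensional least-squares fit gives a scalar $\hat\lambda$ with

$$\|b-\hat\lambda F(x)\|\le|\lambda|\,\|A_1\|\cdots\|A_L\|\,D(x,x^*).$$

Thus both the global minimizer and the minimum value of (1) are approached at a linear rate.

In Model G, both orders in Theorem 1 are optimal. First, $(\lambda,x^*)$ has $N-L+1>N/2$ degrees of freedom, so the number of equations must be of order $N$.

Second, fix $x,x'\in\mathbb S$ and put $r_k=\log|F_k(x')/F_k(x)|$. Lemma 1 gives $1-E\cos(sr_k)\le C\psi D(x,x')$ for every $s>0$. The truncation inequality for characteristic functions then yields

$$P(|r_k|>\nu)\le\nu\int_0^{2/\nu}\big(1-E\cos(sr_k)\big)\,ds\le\frac{C\,D(x,x')}{\nu+\nu^2}.$$

Take $D(x,x')=c\theta\min\{\nu+\nu^2,L\}$. By Markov's inequality, with probability at least $3/4$ the vector $b=F(x')$ is $\nu$-consistent with both points. No method can therefore guarantee an error of smaller order than $\min\{\nu+\nu^2,L\}$.

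We next allow the solution to depend on the matrices.

**Theorem 2** *In Model G or Model P, let $m\ge C\theta^{-1}N\log(RN)$. With probability at least $1-e^{-N}$, the following holds for all $x^*\in\mathbb S$, $\lambda\ne0$ and $T'\ge1$. Given $b=\lambda F(x^*)$, Algorithm 1 with $T=O(\log(RN))$, followed by $T'$ linear least-squares solves, produces $x$ with $D(x,x^*)\le2^{-T'}$.*

**Proof.** Put $K=RN$ and $\eta=\theta/(16K)$, so that $\eta\ge K^{-C}$. Fix $z\in\mathbb S$. Call row $k$ *regular* for $z$ if $|a_{ik}^Tz_i|\ge\eta\|a_{ik}\|$ for all $i$.

Condition on the component of $a_{ik}$ orthogonal to $z_i$. This shows that the $i$th inequality fails with probability at most $2\eta(\|\bar a_{ik}\|+\sqrt{n_i})$. By (2), the expected number of irregular rows is at most $\theta m/4$. Their number is therefore at most $\theta m$, except with probability $e^{-\theta m/2}$.

For $h=(h_1,\dots,h_L)$ with $h_i\perp z_i$, put $\xi_{ik}(h)=a_{ik}^Th_i/a_{ik}^Tz_i$. Let $\mathcal B_z(t,h)$ be the vector with entries $t+\sum_i\xi_{ik}(h)$, taken over the regular rows. This linear map has norm at most $K^C\sqrt m$. We claim that its smallest singular value is at least $K^{-C}\sqrt m$, except with additional probability $K^{CN}e^{-cm}$.

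Fix a unit vector $(t,h)$. If $\|h\|\le\eta/(2\sqrt L)$, every regular entry has modulus at least $1/4$. Otherwise, $\|h_i\|\ge\eta/(2L)$ for some $i$. For at least three quarters of the rows, $|a_{ik}^Tz_i|\le4R$ with probability at least $0.99$. The normal variable $g_{ik}^Th_i$ is independent of all other variables in the entry. For each such row, the entry therefore has modulus at least $\eta/(80RL)$ with probability at least $0.9$. Except with probability $e^{-cm}$, this occurs in at least $m/2$ rows, of which at least $m/4$ are regular. A net of $K^{CN}$ unit vectors proves the claim.

Let $\delta=K^{-C_1}$, where $C_1$ is a large absolute constant. The exponents $C$ below do not depend on $C_1$. Let $\mathcal N$ be the product of the ranges of $Q_\delta$, so that $|\mathcal N|\le(C/\delta)^N$. Take $T=\lceil\log_2(1/\delta)\rceil$. By the assumption on $m$, with probability at least $1-e^{-N}$ the two preceding properties and the conclusion of Theorem 1 hold at every point of $\mathcal N$.

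Now let $x^*$ be arbitrary, and round its blocks to obtain $z^*\in\mathcal N$. The rows regular for $z^*$ show that $b$ is $(L\delta/\eta)$-consistent with $z^*$. Algorithm 1 therefore returns a point within distance $K^C\delta$ of $x^*$. Round this point to $z\in\mathcal N$. Each $x_i^*$ is then proportional to $z_i+h_i^*$, where $h_i^*\perp z_i$ and $\|h^*\|\le K^C\delta$.

On the rows regular for $z$, put

$$y_k=\log|b_k/F_k(z)|,\qquad r_k(h)=\sum_i\big(\log(1+\xi_{ik}(h))-\xi_{ik}(h)\big).$$

Then $y=\mathcal B_z(t^*,h^*)+r(h^*)$ for some $t^*$. Starting from $h=0$, iterate

$$(t,h)\leftarrow\mathcal B_z^\dagger\big(y-r(h)\big).$$

On the ball $\|h\|\le2\|h^*\|$, we have $\|\nabla r_k(h)\|\le2\eta^{-2}\|h\|\le K^C\delta$. The iteration fixes $h^*$. For large $C_1$, its Lipschitz constant on this ball is at most $K^C\delta\le1/2$. The iterates thus stay in the ball, and $T'$ steps give $\|h-h^*\|\le2^{-T'}\|h^*\|$. Normalizing the vectors $z_i+h_i$ gives $D(x,x^*)\le\sqrt L\,\|h-h^*\|\le2^{-T'}$. $\square$

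## 5 Number of local minimizers

Large numbers of local minimizers are reported in [3] as the main obstacle in solving (1). We show that they also occur in problems covered by Theorem 1. Call $x$ and $x'$ *equivalent* if $x_i'=\lambda_ix_i$ with $\prod_i\lambda_i=1$.

**Theorem 3** *In Model G, let $b=F(x^*)$ for a fixed $x^*\in\mathbb S$. Suppose that $n=\min_in_i\ge C$, $m\ge N$ and $L\ge C\log^3m$. With probability at least $1-Ce^{-c\min\{n,L\}}$, problem (1) has at least $2^{cnL}$ pairwise inequivalent non-global local minimizers. They lie in different connected components of one sublevel set.*

**Proof.** We first show that a few components of $b$ dominate the rest. Each $b_k$ is the product of the coordinates of a standard normal vector $g\in\mathbb R^L$. With $\tau=(\log m)/L$, the product of the coordinates of $e^\tau g$ is $mb_k$. The ratio of the densities of $e^\tau g$ and $g$ at $v$ is at most $e^{\tau(\|v\|^2-L)}$. This is at most $2$ unless $\|v\|^2>L(1+\log2/\log m)$. For $v=e^\tau g$, that event has probability at most $e^{-cL/\log^2m}\le1/m$. Hence, for every $t>0$,

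$$P(|b_k|>t/m)\le2P(|b_k|>t)+1/m.$$

Put $r=\lfloor n/40\rfloor$, and choose $t$ so that $P(|b_k|>t)=2r/m$. Define

$$\mathcal I=\{k:|b_k|>t\},\qquad \mathcal I'=\{k:|b_k|>t/m\}.$$

Except with probability $2e^{-cn}$, we have $r\le|\mathcal I|\le|\mathcal I'|\le n/4$. By Bernstein's inequality, all $\log|b_k|$ lie within $L/20$ of their mean, except with probability $2me^{-cL}$. Since some $|b_k|$ is at most $t$, this gives $\max_k|b_k|\le e^{L/10}t$.

We next construct many points with a small residual. Condition on all the numbers $a_{ik}^Tx_i^*$. The projections $a_{ik}'$ of the rows onto the orthogonal complement of $x_i^*$ remain independent and standard normal. Let $B_i$ have the rows $a'_{ik}$, $k\in\mathcal I'$, and put $p=|\mathcal I'|$.

For $k\in\mathcal I'$, choose signs $\varsigma_{ik}$ independently and uniformly for $i<L$. Choose $\varsigma_{Lk}$ so that $\prod_i\varsigma_{ik}=\operatorname{sign}b_k$. Define $x_i\perp x_i^*$ by

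$$x_i=B_i^\dagger\big(\varsigma_{ik}|b_k|^{1/L}\big)_{k\in\mathcal I'}.$$

Then $F_k(x)=b_k$ for $k\in\mathcal I'$.

A standard normal $p\times n'$ matrix with $n'\ge p+2$ has a pseudo-inverse whose squared Frobenius norm has mean $p/(n'-p-1)$ [10, Proposition 10.1]. Thus, for $k\notin\mathcal I'$,

$$E\|(B_i^\dagger)^Ta'_{ik}\|^2=\frac p{n_i-p-2}\le\frac12.$$

Bound the last factor of $F_k(x)$ by the Cauchy–Schwarz inequality, and average over the signs in the other factors. This gives

$$E\sum_{k\notin\mathcal I'}F_k(x)^2\le mp\,2^{-L}e^{L/5}t^2\le e^{-cL}t^2.$$

By Markov's inequality, except with probability $8e^{-cL}$, the sum is at most $t^2/4$ for at least half of the sign choices. For these choices,

$$\|b-F(x)\|\le t/\sqrt m+t/2<t.$$

On the open set $\Omega=\{x:\|b-F(x)\|<t\}$, no $F_k(x)$ with $k\in\mathcal I$ vanishes. The pattern of signs of $a_{ik}^Tx_i$, $k\in\mathcal I$, is therefore locally constant on $\Omega$. We have shown that at least $2^{|\mathcal I|(L-1)-1}$ patterns occur.

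Each of these patterns contains a local minimizer. Almost surely, a nonzero $x_i$ is orthogonal to at most $n_i-1$ rows of $A_i$. Since $m\ge N$, the map $F$ does not vanish on $\mathbb S$. Hence the closed sublevel sets of (1) are compact under the constraint $\|x_1\|=\dots=\|x_L\|$. This constraint can be imposed by a positive rescaling, which preserves both $F(x)$ and the pattern. The objective thus attains its minimum on the part of $\Omega$ with a given pattern. That part is open, so the minimizer is a local minimizer of (1).

Equivalence identifies at most $2^{L-1}$ patterns. We obtain at least $2^{(r-1)(L-1)-1}$ inequivalent local minimizers in different components of $\Omega$.

At most one of them is global, by the following dimension argument (compare [9]). The complex tensors of rank at most one, other than $x_1^*\otimes\dots\otimes x_L^*$, form a quasi-affine variety of dimension $N-L+1$. Impose the equations $F_k(x)=b_k$, which are linear in the tensor, one at a time. Almost surely, each new equation fails at a chosen point of every irreducible component, and so lowers the dimension. After $N-L+2\le m$ equations, nothing remains. Every global minimizer is therefore equivalent to $x^*$. $\square$

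For example, take $n_1=\dots=n_L=L$ and $m=\lceil\Gamma N\rceil$, with $L$ large. With high probability, problem (1) then has $2^{cN}$ non-global local minimizers, while Algorithm 1 approximates its global minimizer in polynomial time.

## 6 Conclusions

For Gaussian matrices, a fixed solution of a consistent MLLS problem can be found in polynomial time from a number of equations proportional to the number of unknowns. This holds for any number of factors, and no search over sign combinations is needed. A small known random perturbation makes arbitrary matrices tractable as well, at the price of a factor $\sigma^{-C}L$ in the number of equations.

The constants in our proofs are large, and we have not tested the algorithm numerically. For inconsistent problems, we estimate the underlying solution and do not claim to find the exact minimizer of (1). Unlike smoothed analysis in the sense of [15], Model P gives the algorithm access to the unperturbed matrices. It remains open whether this access is necessary, and whether the factor $L$ can be removed.

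Unperturbed structured matrices are not covered. When all rows are coordinate vectors, the consistent problem is rank-one tensor completion and can be solved by elimination [11]. Comparable guarantees for the Fourier matrices of filter networks are a natural next goal.
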